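# Universal Hierarchical Community Structures: One Dendrogram for Every Size Penalty and Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities are often found by computing a dendrogram and then choosing its best cut for some quality function. We determine how much this restriction must lose, compared with optimizing over all partitions, when the loss of a partition is the weight of its external edges plus an arbitrary superadditive penalty on community sizes. Every graph on $n$ vertices has a single dendrogram whose cuts are within a factor $O(\log\log n)$ of the optimum for all penalties and all scales at once. This factor is optimal. If only straight cuts are allowed, the optimal factor is $\Theta(\log n/\log\log n)$. We also compute in randomized polynomial time a dendrogram with factor $O(\log n\log\log n)$.

## 1 Introduction

A partition of a network into communities should cut few edges while keeping its parts small. There is no agreement on how to balance these two aims [8], and the answer depends strongly on the quality function and on its scale parameter [13]. It is therefore attractive to compute one hierarchy and to choose the quality function afterwards.

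Pons and Latapy [15] made this approach systematic. A *dendrogram* on the vertex set $V$ is a family of nonempty subsets, pairwise nested or disjoint, that contains $V$ and all singletons. Its *cuts* are the partitions of $V$ whose parts all belong to the family. Classical methods examine only *straight* cuts, which form a chain of successively finer partitions. Pons and Latapy showed that any additive quality function can be optimized over all cuts by a simple recursion, and they extended this to multi-scale functions. Their results compare cuts with one another. They leave open whether any dendrogram can compete with the best unrestricted partition for every quality function that one may later choose.

Earlier guarantees for hierarchies fall into three groups. The first fixes one objective and varies one parameter. Doubling arguments then give constant factors [6, 14], some of which are known exactly [1]. In our setting doubling gives a constant for one quality function at all scales, and $O(M)$ for $M$ functions. Gan et al. [9] cover all scales of one quadratic objective by $O(\log n)$ partitions, which need not be nested, and obtain a factor $O(\log n)$ in polynomial time. The second group scores the tree as a whole [5]. One tree can serve many such scores [3], but the comparison is with partitions constrained only through their largest part. The third group represents all bipartitions of a graph by trees [16]. The optimal factor for one tree is $\Theta(\log n)$ [11], and the sets that it represents need not be nodes of the tree.

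### Contribution

We answer the question for the quality functions of [15] that reward internal edges and penalize a function of community size. This class, described in Section 2, contains the multi-scale modularity and the multi-scale performance.

Section 3 proves the main result, which does not refer to any quality function. Every graph has a dendrogram in which *every* partition is matched by a cut, up to a factor $O(\log\log n)$, both in external weight and in the whole distribution of community sizes. The construction lets the vertices of a community vote on how to split it, using a committee selection argument of Jiang, Munagala and Wang [12].

Section 4 gives a polynomial-time version. Section 5 shows that $\log\log n$ is optimal and that the best factor for straight cuts is $\Theta(\log n/\log\log n)$. The general cuts of [15] thus improve the best possible guarantee exponentially.

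## 2 Comparing partitions for all quality functions

Let $G=(V,E)$ have $n\ge16$ vertices and positive edge weights of total $w(E)>0$. Each vertex has a positive *mass* $\mu(v)$, typically $1$ or its degree. Functions on vertices are extended to sets by summation. Logarithms are in base 2.

The *cost* $c(P)$ of a partition $P$ of a set $X\subseteq V$ is the weight of the edges joining two different parts of $P$. We write $P|X$ for a restriction and $P\wedge P'$ for a common refinement.

**Definition 1.** A *penalty* is a function $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(s+s')\ge\varphi(s)+\varphi(s')$. We set
$$\Phi(P)=\sum_{C\in P}\varphi(\mu(C)),\qquad \mathrm{Loss}_\varphi(P)=c(P)+\Phi(P).$$
The *ratio* of a dendrogram for $\varphi$ is the least $\rho\ge1$ such that some cut has loss at most $\rho$ times the minimum loss over all partitions of $V$.

In the notation of [15], let $h(C)$ be the weight inside $C$ and let $l(C)=-\varphi(\mu(C))$. For $0<\alpha<1$, the multi-scale quality function is then $Q_\alpha=\alpha\,(w(E)-\mathrm{Loss}_{\lambda\varphi})$ with $\lambda=(1-\alpha)/\alpha$. Changing the scale therefore multiplies the penalty by a constant.

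*The multi-scale modularity.* Take edge weights $1/|E|$, masses $\deg(v)/(2|E|)$ and $\varphi(s)=\lambda s^2$. For $\lambda=1$ the loss is one minus the modularity.

*The multi-scale performance.* With unit weights and masses, maximizing it amounts to minimizing $c(P)+(1-\alpha)\sum_C\binom{|C|}{2}$. This is also the objective of [9].

*Other penalties.* Every nonnegative $\varphi$ with $\varphi(s)/s$ nondecreasing is a penalty. Examples are the powers $s^p$ with $p\ge1$, and the *threshold penalties*, equal to $\lambda s$ for $s\ge t$ and to $0$ for $s<t$.

All penalties are controlled by one object. The *profile* of a family $F$ of disjoint sets is
$$N_F(t)=\sum_{C\in F,\ \mu(C)\ge t}\mu(C)\qquad(t>0).$$
Inequalities between profiles are meant for all $t$. We use the following immediate facts freely.

- We have $c(P\wedge P')\le c(P)+c(P')$. Replacing a part by a partition $R$ of it raises the cost by $c(R)$.
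- Splitting sets or discarding vertices increases neither $N$ nor $\Phi$.
- Over disjoint sets $X$, we have $\sum_X c(P|X)\le c(P)$ and $\sum_X N_{P|X}\le N_P$.

The next lemma is a majorization argument of a standard kind [10].

**Lemma 1.** *If $N_F\le K N_P$, then $\Phi(F)\le2K\,\Phi(P)$ for every penalty.*

*Proof.* For $t\le s$ we have $\varphi(s)\ge\lfloor s/t\rfloor\varphi(t)\ge s\varphi(t)/(2t)$. So the nondecreasing function $g(s)=\sup_{t\le s}\varphi(t)/t$ satisfies $\varphi(s)\le sg(s)\le2\varphi(s)$. Let $t_1<t_2<\cdots$ be the masses of the sets in $F$ or $P$, and put $g(t_0)=0$. Then
$$\sum_{C\in F}\mu(C)\,g(\mu(C))=\sum_{j\ge1}\big(g(t_j)-g(t_{j-1})\big)N_F(t_j),$$
and likewise for $P$. The coefficients are nonnegative, so the claim follows. ∎

## 3 Building a universal dendrogram

We first show how to split one community on a given budget. We then construct expensive partitions with nearly optimal profiles, and finally use them to allocate the budgets.

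### 3.1 Splitting a community

Consider finitely many candidates, and finitely many voters with nonnegative weights summing to 1. Each voter gives each candidate a score, lower being better. A *committee* is a tuple of $k=2047$ candidates, and its score for a voter is the lowest score of its members. Let $u(U,S)$ be the weight of the voters who score the candidate $U$ strictly below the committee $S$.

The following lemma on Condorcet winning sets [7] is known. The argument is due to [4, 12], and we include it because Section 4 uses its two halves separately.

**Lemma 2.** *Some committee $S$ satisfies $u(U,S)\le1/16$ for all candidates $U$.*

*Proof.* Draw $U$ and the members of $S$ independently from any one distribution. By symmetry, the expectation of $u(U,S)$ is at most $1/(k+1)=2^{-11}$. The minimax theorem thus gives, with a factor 2 to spare, a distribution $\pi$ on committees such that
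$$\mathbb E_{S'\sim\pi}\,u(U,S')\le2^{-10}\quad\text{for all }U.\tag{1}$$

Call $S$ *poor* for a voter if $S'\sim\pi$ has a score at least that of $S$ with probability at most $1/32$. The committees that are poor for a given voter have total probability at most $1/32$, as one sees from the one with the lowest score. Hence some $S$ in the support of $\pi$ is poor only for voters of total weight at most $1/32$.

Any other voter who scores $U$ strictly below $S$ also scores $U$ strictly below $S'\sim\pi$ with probability more than $1/32$. By (1), these voters weigh at most $32\cdot2^{-10}=1/32$. ∎

**Definition 2.** Let $B:X\to[0,\infty)$ be a *budget* on a set $X\subseteq V$. A partition $R$ of $X$ is a *$\kappa$-split* for $B$ if $c(R)\le\kappa B(X)$ and the following holds. For every partition $P$ of $X$, the parts of $R$ can be divided into a *closed* family $F$ and an *open* family $O$ such that
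$$N_F\le\kappa N_P\qquad\text{and}\qquad B\big(\textstyle\bigcup O\big)\le B(X)/8+c(P).$$

The closed parts are already small enough to compete with $P$. The open parts carry little budget unless $P$ is expensive. The split is chosen before $P$ is known.

**Lemma 3.** *Every set $X$ has a $k$-split for every budget $B$.*

*Proof.* If $B(X)=0$, take $R=\{X\}$ and leave it open. Otherwise, let the candidates be the partitions of $X$ of cost at most $B(X)$. For a partition $U$, let $s_U(v)$ be the mass of the part containing $v$, and let $r_U(v)=N_U(s_U(v))$. Then
$$\mu\{v:r_U(v)\le x\}\le x\quad\text{for all }x\ge0.\tag{2}$$
Indeed, if $v$ minimizes $s_U$ in this set, then the whole set is counted in $r_U(v)$.

Each vertex $v$ provides two voters of weight $B(v)/(2B(X))$. The first gives $U$ the score $s_U(v)$ and the second the score $r_U(v)$. Take $S$ from Lemma 2 and let $R$ be the common refinement of its members. Then $c(R)\le kB(X)$.

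Let $P$ be a partition of $X$. If $c(P)>B(X)$, leave all parts open. Otherwise $P$ is a candidate. Call $v$ *content* if there are $U,U'\in S$ with
$$s_U(v)\le s_P(v)\qquad\text{and}\qquad r_{U'}(v)\le r_P(v).$$
Since $u(P,S)\le1/16$, the other vertices have total budget at most $B(X)/8$. Close exactly those parts of $R$ that contain a content vertex. The bound on the open parts follows.

Let $Y$ be a closed part with $\mu(Y)\ge t$, and take $v\in Y$, $U$ and $U'$ as above. Then $t\le\mu(Y)\le s_U(v)\le s_P(v)$, and so
$$r_{U'}(v)\le r_P(v)=N_P(s_P(v))\le N_P(t).$$
As $r_{U'}$ is constant on $Y$, all of $Y$ lies in the set $\{r_{U'}\le N_P(t)\}$. There are at most $k$ such sets, and each has mass at most $N_P(t)$ by (2). Hence $N_F(t)\le kN_P(t)$. ∎

### 3.2 Dominating all partitions of a given cost

**Lemma 4.** *For $K\ge2$ and $b>0$, there is a partition $A$ of $V$ with $c(A)\le(\lfloor\log_Kn\rfloor+2)\,b$ such that $N_A\le KN_P$ whenever $c(P)\le b$.*

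*Proof.* Let $r$ range over $0$ and the numbers $\mu(V)K^{-j}$ for integers $0\le j\le\log_Kn$. For fixed $r$, the sets $\{t:N_U(t)\le r\}$ are upward closed, hence nested. Among the partitions $U$ of cost at most $b$, choose $U_r$ for which this set is largest. Let $A=\bigwedge_rU_r$.

Suppose that $c(P)\le b$, and fix $t$. If $N_P(t)$ is nonzero, it counts the heaviest part of $P$, so it lies between $\mu(V)/n$ and $\mu(V)$. In all cases some $r$ satisfies $N_P(t)\le r\le KN_P(t)$. Then $N_A(t)\le N_{U_r}(t)\le r$. ∎

### 3.3 Sharing the budget between communities

With $K=2$, the partition of Lemma 4 costs about $\log n$ times too much. We now show how to obtain the benefit of a partition that costs $2^d$ times too much while paying only a factor $O(d+1)$.

Fix an integer $i_0$ such that $2^{i_0}$ is at most every edge weight. A sequence of *guides* is a sequence of partitions $(A_i)_{i\ge i_0}$ of $V$ with $c(A_i)\le2^i$. Once $2^i\ge w(E)$, we always replace $A_i$ by the partition into singletons, which refines it.

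Let $\beta_i(v)$ be half the weight of the edges at $v$ that are cut by $A_i$. We place the budget where the present and future guides cut edges:
$$B_i(v)=\sum_{j\ge i}4^{\,i-j}\beta_j(v).$$
Since $\beta_j(V)\le2^j$, we have
$$B_i(V)\le2^{i+1},\qquad B_{i+1}\le4B_i,\qquad c(A_i|X)\le B_i(X)\ \text{ for all }X.\tag{3}$$

> **Function** BuildDendrogram
>
> 1. Let $D_{i_0}$ be the partition of $G$ into connected components.
> 2. For $i=i_0,i_0+1,\dots$, choose for each $X\in D_i$ a $\kappa$-split $R_X$ for $B_i$. Obtain $D_{i+1}$ by replacing each $X$ by $R_X\wedge(A_i|X)$.
> 3. Return $V$ together with all parts of all the $D_i$.

The sequence $D_i$ reaches the singletons as soon as a singleton guide is used, and it is constant afterwards.

**Lemma 5.** *Let $P$ be a partition of $V$ with $c(P)>0$, let $a=\lceil\log c(P)\rceil$, and let $d\ge0$ be an integer. The dendrogram has a cut $P'=F\cup O$ such that every set of $O$ lies inside a part of $A_{a+d}$, and*
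$$c(P')\le20(\kappa+1)(d+1)\,c(P),\qquad N_F\le\kappa(d+1)N_P.$$

*Proof.* Note that $a\ge i_0$. Start with $O_a=D_a$ and $F=\emptyset$. For $i=a,\dots,a+d$ and each $X\in O_i$, apply Definition 2 to $R_X$ and $P|X$. Put the sets of $D_{i+1}$ that lie in closed parts into $F$, and those that lie in open parts into $O_{i+1}$. Let $O=O_{a+d+1}$. Then $F\cup O$ is a cut, and the sets of $O$ lie inside parts of $A_{a+d}$.

Step $i$ adds at most $\kappa\sum_{X\in O_i}N_{P|X}\le\kappa N_P$ to the profile of $F$. This proves the bound on $N_F$.

For the cost, let $x_i=B_i(\bigcup O_i)$. By (3) and Definition 2, we have $x_a\le2^{a+1}$ and
$$x_{i+1}\le4\sum_{X\in O_i}\Big(\frac{B_i(X)}8+c(P|X)\Big)\le\frac{x_i}2+4\cdot2^a.$$
Hence $x_i\le8\cdot2^a$ at every step, even though the total budget may grow like $2^i$.

By (3), dividing a set $X\in D_i$ costs at most $(\kappa+1)B_i(X)$. Therefore
$$c(P')\le(\kappa+1)\Big(\sum_{i_0\le i<a}B_i(V)+\sum_{i=a}^{a+d}x_i\Big)\le(\kappa+1)\big(2+8(d+1)\big)2^a.$$
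We conclude with $2^a<2c(P)$. ∎

**Theorem 1.** *Let $G$ have arbitrary positive weights and masses, and let $\varphi_1,\dots,\varphi_M$ be any list of penalties, possibly empty. There is a dendrogram with the following properties, in which all implied constants are absolute.*

*(i) For every partition $P$ of $V$, some cut $P'$ satisfies*
$$c(P')\le O(\log\log n)\,c(P)\qquad\text{and}\qquad N_{P'}\le O(\log\log n)\,N_P.$$
*In particular, the ratio is $O(\log\log n)$ for every penalty, listed or not.*

*(ii) For every $j$ and every $\lambda>0$, the ratio for $\lambda\varphi_j$ is $O(\log(j+1))$.*

*Proof.* Let $L=\lfloor\log n\rfloor+2$. Let $A_i$ be the common refinement of:

- the partition of Lemma 4 for $K=2$ and $b=2^i/(2L)$;
- for each $j$, a minimizer of $\Phi_j$ among the partitions of cost at most $2^i/(2j(j+1))$.

Then $c(A_i)\le2^i$. Run BuildDendrogram with the $k$-splits of Lemma 3.

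If $c(P)=0$, the cut $D_{i_0}$ has cost zero and refines $P$. Otherwise we apply Lemma 5.

For (i), take $d=\lceil\log(2L)\rceil$. Then $c(P)\le2^{a+d}/(2L)$, so $N_O\le N_{A_{a+d}}\le2N_P$. Thus $N_{P'}\le(k(d+1)+2)N_P$, and Lemma 1 gives the statement on ratios.

For (ii), take $d=\lceil\log(2j(j+1))\rceil$. Then $\Phi_j(O)\le\Phi_j(A_{a+d})\le\Phi_j(P)$, while Lemma 1 gives $\Phi_j(F)\le2k(d+1)\Phi_j(P)$. ∎

For example, take degree masses and $\varphi_1(s)=s^2$. The same dendrogram then has constant ratio for the modularity at every scale, and ratio $O(\log\log n)$ for all other penalties.

## 4 Finding a dendrogram in polynomial time

We use the following theorem of Räcke [16], in the form given in [17, Sections 15.2–15.3]. Given a weighted graph on a set $X$ of at most $n$ vertices, one can compute in polynomial time a probability distribution on polynomially many edge-weighted trees with vertex set $X$, with two properties. In each tree, every bipartition costs at least as much as in the graph. On average over the trees, it costs at most $\eta=O(\log n)$ times as much. Both properties extend to all partitions, since the cost of a partition is half the sum of the boundary weights of its parts.

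**Theorem 2.** *Suppose that weights and masses are integers and that $\mu(V)$ is polynomial in $n$. A randomized polynomial-time algorithm finds, with high probability, a dendrogram satisfying Theorem 1(i) with $O(\log n\log\log n)$ in place of $O(\log\log n)$.*

*Proof.* Fix $X$ and $b>0$, and compute the trees for the graph induced on $X$. A *tree partition* consists of the components left after deleting an edge set $E'$ from one of these trees $T$, where
$$\sum_{e\in E'}\lfloor n\,w_T(e)/(\eta b)\rfloor\le n.$$
Every tree partition has cost at most $2\eta b$. Every $P$ with $c(P)\le b$ is refined by a tree partition: choose a tree in which $P$ costs at most $\eta b$, and delete the edges that $P$ cuts.

*Guides.* In Lemma 4 with $K=2$, choose each $U_r$ among the tree partitions. This requires minimizing $N_U(t)$ for each integer $t\le\mu(V)$. Dynamic programming on each tree does so, with states recording the rounded weight deleted and the mass of the current component. The resulting $A$ has cost at most $2\eta Lb$ and still satisfies $N_A\le2N_P$ whenever $c(P)\le b$. We obtain $A_i$ by taking $b=2^i/(2\eta L)$, and we use Lemma 5 with $d=\lceil\log(2\eta L)\rceil=O(\log\log n)$.

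The number of levels is polynomial. The budgets are computable because the guides are eventually constant. It remains to compute $O(\log n)$-splits.

*Splits.* We may assume $b=B(X)>0$. Put $z=2(\lfloor\log\mu(X)\rfloor+1)$. A candidate is now a tree partition, given with its tree, whose parts carry two integer tags $s(C),r(C)\le\mu(X)$. We require that $s(C)\ge\mu(C)$, that $r(C)$ is a power of two, and that
$$\sum_C\mu(C)/r(C)\le z.\tag{4}$$
The two voters of $v$ have the same weights as before, and use the two tags of the part containing $v$ as scores.

A partition $P$ with $c(P)\le b$ yields a candidate as follows. Refine it by a tree partition, and tag the part containing $v$ with $s_P(v)$ and with $r_P(v)$ rounded down to a power of two. By (2), each value of the second tag contributes at most 2 to (4).

Take a committee as in Lemma 2, and repeat the proof of Lemma 3 with this candidate. A closed part of mass at least $t$ again lies, in some member of the committee, in a part whose second tag is at most $N_P(t)$. By (4), such parts have total mass at most $zN_P(t)$ in each member. We therefore obtain a $\kappa$-split with $\kappa=k\max(2\eta,z)=O(\log n)$.

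*Committees.* Let $\Lambda$ be the number of candidates, so that $\ln\Lambda$ is polynomial, and let $\varepsilon=2^{-11}$. For $\tau=1,\dots,J$, draw the $k$ members of $S_\tau$ independently from the distribution
$$p_\tau(U)\ \propto\ \exp\Big(\varepsilon\sum_{\sigma<\tau}u(U,S_\sigma)\Big).$$
The regret bound for exponential weights [2, Theorem 2.2] states that
$$\max_U\sum_\tau u(U,S_\tau)\le\sum_\tau\mathbb E_{U\sim p_\tau}u(U,S_\tau)+\frac{\ln\Lambda}{\varepsilon}+\frac{\varepsilon J}8.$$
Each term of the sum on the right lies in $[0,1]$ and has expectation at most $2^{-11}$ given the past, by the symmetry used in Lemma 2. For a large enough polynomial $J$, Azuma's inequality bounds the right side by $2^{-10}J$, except with exponentially small probability. The uniform distribution on $S_1,\dots,S_J$ then satisfies (1). The second half of the proof of Lemma 2 selects a suitable $S_\tau$ by direct inspection.

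Finally, we must sample from $p_\tau$. The weight of a candidate is a product over vertices of factors that depend only on the tags of the vertex. Root each tree and process it upwards, one child at a time. Tabulate the total weight of partial candidates according to:

- the two tags of the current component, and the mass gathered in it;
- the rounded weight deleted;
- the sum of $\mu(v)/r(v)$ over the processed vertices, where $r(v)$ is the second tag of $v$.

Each quantity takes polynomially many values; the last is a multiple of $2^{-\lfloor\log\mu(X)\rfloor}$ and is at most $z$. Tracing back through the tables gives a sample. Polynomially many bits of precision make the sampling error exponentially small. A union bound over all splits completes the proof. ∎

Once this dendrogram is stored, the function FindBestPartition of [15] returns an $O(\log n\log\log n)$-approximation for any penalty, with $O(n)$ evaluations of the elementary quality function.

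## 5 Worst-case evaluation

### 5.1 Optimality of the ratio

**Theorem 3.** *For every integer $H\ge4$, there are a graph with unit weights, unit masses and $2^{O(H^2\log H)}$ vertices, and $H$ threshold penalties, such that every dendrogram has ratio at least $\frac1{12}\log(H/2)$ for one of them.*

*Proof.* We first allow weights and masses. Let $K=6H^2$, $\Delta=2K^H$ and $W=\Delta^H$. Take the complete $\Delta$-ary tree of height $H$, with its leaves at height 0. A vertex at height $j$ has mass $(\Delta/K)^j$. The edge to its parent has weight $\Delta^j$, and these edges form *layer $j$*. Each layer has total weight $W$, and the vertices at height $j$ have total mass $WK^{-j}$.

For $0\le j<H$, let $t_j=2\Delta^j$. A subtree rooted at height $j$ has mass $\Delta^j\sum_{i\le j}K^{-i}<t_j$, while a single vertex at height $j+1$ has mass at least $t_j$. Let $\varphi_j(s)=K^{j+1}s$ for $s\ge t_j$, and $0$ otherwise. Deleting layer $j$ gives a loss of at most
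$$W+K^{j+1}\sum_{i>j}WK^{-i}\le3W.$$

Suppose that a dendrogram has, for each $j$, a cut $P_j$ with $\mathrm{Loss}_{\varphi_j}(P_j)\le3\rho W$. We may assume $\rho\le H$. A vertex at height $j$ that stays with its parent is penalized. So if $P_j$ leaves a fraction $f_j$ of layer $j$ uncut, then $Kf_jW\le3\rho W$, and $f_j\le1/(2H)$.

Choose a leaf uniformly at random, and let $e_0,\dots,e_{H-1}$ be its path to the root. Each $e_j$ is uniform in layer $j$. With probability at least $1/2$, therefore, $P_j$ cuts $e_j$ for every $j$.

We arrange the edges of this path in a binary tree. Given a subpath, let $C$ be the smallest set of the dendrogram containing all its vertices. Some edge $e$ of the subpath joins two different children of $C$. Make $e$ the root, and recurse on the subpaths on either side of it. A cut that does not cut $e$ has a part containing $C$, so it cuts no edge of the subpath. Hence a cut that cuts an edge also cuts all its ancestors in the binary tree.

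Give the root depth 1. Fewer than $H/2$ nodes have depth at most $\log(H/2)$, so the depths sum to at least $\frac H2\log(H/2)$. On the other hand, $c(P_j)$ equals $W$ times the expected number of path edges cut by $P_j$. Thus
$$3\rho WH\ \ge\ \sum_jc(P_j)\ \ge\ W\cdot\frac12\cdot\frac H2\log(H/2),$$
which is the required bound.

To remove weights and masses, let $Z=5HW+2$. Replace each vertex $v$ by a clique on $Z\mu(v)$ vertices, each edge of weight $w$ by $w$ distinct edges between the two cliques, and $\varphi_j(s)$ by $\varphi_j(s/Z)$. Partitions of the original graph keep their loss. Splitting a clique costs at least $Z-1>5HW$, so no $P_j$ does it. The $P_j$ are therefore partitions of the original graph with nested or disjoint parts, and the bound above applies. The new graph has at most $2WZ=2^{O(H^2\log H)}$ vertices. ∎

Adding isolated vertices does not affect the argument. Taking $H=\lfloor(\log n)^{1/3}\rfloor$ gives the lower bound $\Omega(\log\log n)$ for all large $n$. Taking $H=M$ shows that the worst ratio $O(\log(M+1))$ in Theorem 1(ii) is also optimal.

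### 5.2 Straight cuts

Define the ratio of a chain of nested partitions as in Definition 1, with the members of the chain in place of the cuts.

**Theorem 4.** *Every graph has a chain with ratio $O(\log n/\log\log n)$ for all penalties. For all large $n$, there is a graph with unit weights and masses on which every chain has ratio $\Omega(\log n/\log\log n)$ for some threshold penalty.*

*Proof.* For the upper bound, let $K=\sqrt{\log n}$. Start from the connected components, and refine successively by the partitions of Lemma 4 for $b=2^{i_0},2^{i_0+1},\dots$ The first member of this chain refines every partition of cost zero. For any other $P$, stop at $b=2^{\lceil\log c(P)\rceil}$. The cost is then at most $4(\log_Kn+2)\,c(P)$ and the profile is at most $KN_P$. Lemma 1 gives the claim.

For the lower bound, let $K=5H$ and $W=(2K)^H$. Take a matching whose edges form $H$ groups. For $0\le j<H$, group $j$ has $(2K)^{H-j}$ edges of weight $(2K)^j$, whose ends have mass $2^j$. It thus has total weight $W$ and total mass $2WK^{-j}$. Let $\varphi_j(s)=K^{j+1}s$ for $s\ge2^{j+1}$, and $0$ otherwise. The components left after deleting the edges of group $j$ have loss at most $5W$, because only the later groups are penalized.

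Suppose that a chain contains, for each $j$, a partition $P_j$ with $\mathrm{Loss}_{\varphi_j}(P_j)\le5\rho W$, where $\rho\le H$. If $P_j$ leaves a fraction $f_j$ of group $j$ uncut, then $2Kf_jW\le5\rho W$, so $f_j\le1/2$. The finest of the $P_j$ therefore cuts at least half of every group. This gives $HW/2\le5\rho W$, that is, $\rho\ge H/10$.

The replacement by cliques used for Theorem 3 applies unchanged and produces $2^{O(H\log H)}$ vertices. We may thus take $H=\Omega(\log n/\log\log n)$. ∎

### 5.3 Penalties that do not depend on size

The class of [15] also allows superadditive penalties that depend on the identity of the vertices. Theorem 1 cannot extend to all of these.

In the complete graph, consider for each vertex $v$ the penalty equal to $n^2(|C|-1)$ if $v\in C$, and to $0$ otherwise. Isolating $v$ has loss $n-1$. Given a dendrogram, let $v$ be the leaf reached by always moving to a largest child. A cut that isolates $v$ has all its parts of size at most $n/2$, so it costs at least $n^2/4$. Every other cut pays a penalty of at least $n^2$. The ratio is therefore at least $n/4$.

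## 6 Conclusion

A dendrogram can be fixed before the size penalty and the scale are known, and the worst-case price of doing so is $\Theta(\log\log n)$. This depends on using all cuts, as Pons and Latapy proposed: with straight cuts the price is $\Theta(\log n/\log\log n)$.

Our guarantees are multiplicative in the loss, so for the modularity $Q$ they concern $1-Q$. They hold for one choice of vertex masses, and they do not cover the similarity-based function of [15]. The constants are large and have not been optimized. We do not know whether the polynomial-time ratio can be lowered to $O(\log n)$.
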